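\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}

\title{The Arithmetic Complexity of Exact Moment Bounds:\\
a Conditional Dichotomy, with Consequences for Conic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tight univariate moment bounds can often be approximated by semidefinite programming, and with few moments many of them have closed forms. We ask whether a bound can be compared exactly with a threshold using a number of arithmetic operations and comparisons that is polynomial in the number of moments. We assume the Shub--Smale hypothesis that nonzero multiples of factorials have no short straight-line programs. This hypothesis holds if factoring is hard on average for Boolean circuits. For a fixed bounded measurable objective on $[0,1]$ and the first $n$ power moments, we prove that such an algorithm exists if and only if the objective agrees with a rational function outside a finite set. For the newsvendor and tail probability objectives, the lower bound holds already on rational moment vectors that satisfy Slater's condition, and it is exponential under the $\tau$-conjecture. Under any one of these assumptions, the same method shows that second-order cone and semidefinite feasibility have no strongly polynomial algorithm, that they are not polynomial in the Blum--Shub--Smale model, and that $\mathrm{P}\neq\mathrm{NP}$ over the reals. Our model allows neither rounding nor unit-cost root extraction, although the superpolynomial bounds survive a constant number of root extractions of polynomial degree.
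\end{abstract}

\section{Introduction}
A moment problem asks how large $\Ex[g(X)]$ can be when finitely many moments of $X$ are known. The two classical objectives are the tail probability, studied by Chebyshev and Markov (see \citealt{KS}), and the newsvendor shortfall $(X-q)_+$, studied by \citet{Scarf}. With two moments, both have short closed forms. With $n$ moments, both are semidefinite programs (SDPs) of size polynomial in $n$ \citep{BP}, so they can be approximated efficiently.

\citet{GHJW} look for exact solutions. They combine primal feasibility, complementary slackness and a tangent condition into a square nonlinear system. For three problems with few moments, they solve this system in closed form or reduce it to one root of one equation. They also point out that no efficient exact algorithm is known for the generalized moment problem. This raises two questions. For which objectives does an efficient exact algorithm exist as the number of moments grows? Can a few scalar roots always replace the full nonlinear system?

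These questions are related to an open problem in conic optimization. Semidefinite feasibility lies in $\mathrm{NP}\cap\mathrm{coNP}$ in the real number model of \citet{BSS}, by \citet{Ramana}. It is not known whether it can be decided in polynomial time in that model, or in strongly polynomial time.

\subsection{Our Contributions}
We answer these questions under established conjectures, which are stated in Section~\ref{sec:model}.
\begin{enumerate}
\item \emph{A classification of objectives.} Fix a bounded measurable $g$ on $[0,1]$. Assume the Shub--Smale hypothesis on factorials, or the average-case hardness of factoring. Then the $n$-moment problem can be decided with polynomially many arithmetic operations and comparisons exactly when $g$ agrees with a rational function outside a finite set (Theorem~\ref{thm:class}). Fractional moments and partial moments therefore lie on the hard side.

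\item \emph{Hardness of the two classical bounds.} The proof of the classification uses moment vectors on the boundary of the moment space. For the newsvendor and tail probability objectives, we obtain the same lower bound on rational interior moment vectors. Under the $\tau$-conjecture, this bound is exponential in $n$ (Theorem~\ref{thm:classical}). A constant number of roots of equations of polynomial degree does not restore tractability (Corollary~\ref{cor:roots}).

\item \emph{Consequences for conic programming.} Under any one of the three assumptions, second-order cone and semidefinite feasibility are neither strongly polynomial nor polynomial in the real number model. Each assumption also implies $\mathrm{P}_\R\neq \mathrm{NP}_\R\cap\mathrm{coNP}_\R$ (Theorem~\ref{thm:conic}).
\end{enumerate}
The main ingredient is an unconditional statement. An exact algorithm has to evaluate a polynomial that vanishes on the graph of the optimal value. That polynomial then vanishes on exponentially many algebraic conjugates of the graph, and it can be used to compute a multiple of a huge factorial.

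The superpolynomial bounds themselves are conditional. For the classical objectives this is hard to avoid, since those problems belong to $\mathrm{NP}_\R$ and an unconditional bound would separate $\mathrm{P}_\R$ from $\mathrm{NP}_\R$. We make no claim about Turing complexity, approximate solutions, or machines with unlimited root extraction.

\subsection{Related Literature}
We first review exact computation in convex optimization. \citet{PK} show that semidefinite feasibility is strongly polynomial when the number of variables or the order of the matrices is fixed. \citet{TV} show that the general problem is as hard as comparing integers given by arithmetic circuits. This is evidence of difficulty for Turing machines, but such comparisons are easy in the real number model \citep{ABKM}. Similarly, \citet{Tiwari} compares sums of square roots of integers with a number of arithmetic operations that is polynomial in the input length. Theorem~\ref{thm:conic} says, conditionally, that the dependence on the length of the numbers cannot be removed. \citet{Hochbaum} rules out strongly polynomial algorithms for computing approximate minimizers of certain nonlinear problems. That obstruction occurs in fixed dimension, where the decision problem takes a bounded number of steps. Finally, the algebraic degree of an SDP can be exponential \citep{NRS}. This alone gives no superpolynomial bound, because repeated squaring produces exponential degree cheaply.

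Our method draws on algebraic complexity theory. \citet{SS} proved that their hypothesis on factorials and their $\tau$-conjecture each imply $\mathrm{P}\ne\mathrm{NP}$ over $\C$. They show that an algorithm for deciding whether $x\in\{1,\dots,N\}$ must compute a multiple of $\prod_j(x-j)$. Over $\R$, that problem is solved by binary search, and we have not found a real version of their implication in the literature. The use of an irreducible boundary to force a test polynomial is standard; see \citet{Cucker}. Products of signed sums describe the algebraic boundary of sums of distances \citep{NPS}, and \citet{Kayal} uses them to prove that minimal annihilating polynomials are hard to compute. We need hardness of \emph{every} nonzero multiple. The link between straight-line programs and average-case factoring is due to \citet{Lipton}, and \citet{Cheng} studies the complexity of multiples of factorials.

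The new step is to combine these ideas on a convex problem. Comparisons can select a real branch of the boundary, but a polynomial that vanishes on this branch must also vanish on its conjugates. A reduction modulo primes extends the argument to arbitrary algebraic objectives.

\subsection{Outline and Notations}
Section~\ref{sec:framework} presents the model and a three-step framework for lower bounds. Section~\ref{sec:classical} applies it to the two classical objectives, Section~\ref{sec:class} proves the classification, and Section~\ref{sec:conic} treats conic programs and root extraction. Two auxiliary proofs are in the appendix.

Vectors are written in boldface, and $(x)_+=\max(x,0)$. For an interval $\Omega\subseteq\R$, let $\mathcal F_n(\bm)$ be the set of distributions on $\Omega$ with $\Ex[X^i]=m_i$ for $i=1,\dots,n$. The \emph{moment space} is the set of all $\bm$ for which $\mathcal F_n(\bm)$ is nonempty. The field with $p^e$ elements is $\F_{p^e}$. The letters $c$ and $C$ denote positive constants. They and the constants in $O(\cdot)$ may depend on the fixed functions and the machine constants, but not on $n$ or $k$.

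\section{The Framework for Lower Bounds}\label{sec:framework}
\subsection{The Model of Computation and the Hypotheses}\label{sec:model}
An \emph{algorithm} has a fixed finite set $\mathcal C\subset\R$ of constants, containing $0$ and $1$, and one finite computation tree for each input dimension $n$. A step either applies $+$, $-$, $\times$ or $\div$ to inputs, constants and earlier results, or branches on the sign of such a number. The cost $T(n)$ is the depth of the tree. On the inputs for which it is required to be correct, the algorithm never divides by zero.

This model includes the machines of \citet{BSS}. It also includes strongly polynomial algorithms, by which we mean algorithms that use polynomially many of these operations on rational inputs, together with polynomial space. Inputs are read as numbers, with no rounding and no access to their digits.

For a polynomial $G$, let $L(G)$ be the least number of operations $+,-,\times$ that compute $G$ from its variables and $\mathcal C$. For an integer polynomial or an integer $f$, let $\tau(f)$ be the same quantity when $1$ is the only constant. Put
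\[
\tau^*(N)=\min\{\tau(M): M\in\Z\setminus\{0\},\ N!\text{ divides }M\}.
\]
This function is nondecreasing in $N$. We use three assumptions.
\begin{description}
\item[(SS)] \emph{The Shub--Smale hypothesis.} $\tau^*(N)$ is not bounded by a polynomial in $\log N$.
\item[(Fac)] \emph{Hardness of factoring.} Let $p,p'$ be independent uniformly random primes not exceeding $2^\ell$. For every family of Boolean circuits of polynomial size, the probability of finding a prime factor of $pp'$ is less than $1/3$ for all large $\ell$.
\item[(Tau)] \emph{The $\tau$-conjecture.} There is a constant $\kappa$ such that every nonzero $f\in\Z[b]$ has at most $(1+\tau(f))^\kappa$ integer roots.
\end{description}
Both (SS) and (Tau) come from \citet{SS}, and (Tau) is the fourth problem of \citet{Smale}. Assumption (Fac) is a weak form of the usual cryptographic assumption against nonuniform adversaries. The following fact is proved in the appendix by an argument in the spirit of \citet{Lipton}.

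\begin{proposition}\label{prop:fac}
(Fac) implies (SS).
\end{proposition}

\subsection{The Three Steps}
Every lower bound in this paper is obtained as follows.
\begin{center}
\fbox{\begin{minipage}{5.6in}
\textbf{The Framework for Proving a Lower Bound:}
\begin{enumerate}
\item \emph{Parametrize a family of instances by their worst-case distributions.}
\item \emph{Extract from the algorithm a polynomial that vanishes at the optimal value, and show that it vanishes at exponentially many conjugate values.}
\item \emph{Use this polynomial to compute a multiple of a factorial.}
\end{enumerate}
\end{minipage}}
\end{center}
The polynomial in Step 2 comes from the next lemma.

\begin{lemma}[A test polynomial on the boundary]\label{lm:boundary}
Let $U\subseteq\R^s$ be nonempty and open, let $\iota:\R^s\to\R^n$ be a polynomial map with rational coefficients, and let $v:U\to\R$ be continuous. Suppose that a tree of depth $T$ accepts $(\iota(\xi),b)$ if $b<v(\xi)$ and rejects it if $b>v(\xi)$, for all rational $\xi\in U$ and all rational $b$. Then there is a polynomial $R$ with $L(R)\le 4T$ such that
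\[
G(\xi,b):=R(\iota(\xi),b)
\]
is not the zero polynomial, and $G(\xi,v(\xi))=0$ on a nonempty open subset of $U$.
\end{lemma}
\begin{proof}
Represent each number computed in the tree by a polynomial numerator and a polynomial denominator. This takes at most four operations per step. We obtain finitely many polynomials $R$ with $L(R)\le4T$ whose signs determine the path of an input. Let $\mathcal G$ consist of those compositions $R(\iota(\xi),b)$ that are not identically zero.

Suppose that no member of $\mathcal G$ vanishes at $(\xi_0,v(\xi_0))$ for some $\xi_0\in U$. Then all signs are constant near this point. Every neighborhood of the point contains rational points above and below the graph of $v$, and these would receive the same answer. This is a contradiction. Thus the finitely many closed subsets $\{\xi\in U:G(\xi,v(\xi))=0\}$, $G\in\mathcal G$, cover $U$. One of them has nonempty interior.
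\end{proof}

The proof uses only that the answer is determined by the signs of finitely many cheap polynomials. Our lower bounds therefore also apply to a description by polynomial inequalities with any finite number of cases: at least one of its polynomials must be expensive. In contrast, linear feasibility is determined by the signs of the minors of the data.

We now describe the outcome of Step 2. Fix $\Phi\in\R[x,y]$ of degree $d\ge2$ in $y$, with nonzero discriminant in $y$. Let $K$ be the field generated by $\mathcal C$ and the coefficients of $\Phi$.

\begin{definition}
A nonzero polynomial $G\in K[x_1,\dots,x_k,w_1,\dots,w_k,b]$ is \emph{split} if there are real numbers $\bar x_1,\dots,\bar x_k$, algebraically independent over $K$, and a set $Y\subset\C^k$ with $|Y|\ge 2^{k/2}$, such that every $\by\in Y$ satisfies
\[
\Phi(\bar x_i,y_i)=0\quad(i=1,\dots,k)\qquad\text{and}\qquad G(\bar\bx,\bw,\bw^T\by)=0\quad\text{for all }\bw\in\C^k.
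\]
\end{definition}

Step 3 is the following unconditional theorem.

\begin{theorem}\label{thm:split}
Let $G$ be split, let $S=L(G)$, and let $k\ge4$. Then
\begin{enumerate}
\item[i)] $\tau^*(\lfloor 2^{ck}\rfloor)\le Ck^2(S+k)$;
\item[ii)] if $Y\subseteq\{-1,0,1\}^k$, there is a nonzero $f\in\Z[b]$ with at least $2^{k/2}$ integer roots and $\tau(f)\le Ck(S+k)$.
\end{enumerate}
\end{theorem}

Table~\ref{tab} shows where each step is carried out.
\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
 & Newsvendor & Tail probability & General objective\\ \hline
Step 1 & Lemma~\ref{lm:news} & Lemma~\ref{lm:tail} & Lemma~\ref{lm:flat}\\ \hline
Step 2 & Section~\ref{sec:finish} & Section~\ref{sec:finish} & Lemma~\ref{lm:conj}\\ \hline
Step 3 & Theorem~\ref{thm:split} & Theorem~\ref{thm:split} & Theorem~\ref{thm:split}~i)\\ \hline
\end{tabular}
\caption{The steps of the framework for the three moment problems}\label{tab}
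\end{table}

\subsection{Proof of Theorem~\ref{thm:split}}
Write $K=\Q(\bu)(\alpha)$, where $\bu$ is a finite, possibly empty, transcendence basis. After scaling $\alpha$, its minimal polynomial over $\Q(\bu)$ is monic with coefficients in $\Z[\bu]$. Let $d_0$ be its degree. The ring $A=\Z[\bu][\alpha]$ is free of rank $d_0$ over $\Z[\bu]$.

For $G\in A[\mathbf X]$, the \emph{norm} of $G$ is the determinant of multiplication by $G$ on the free $\Z[\bu,\mathbf X]$-module $A[\mathbf X]$. If $G\neq0$, the norm is nonzero, and it is divisible by $G$ by the Cayley--Hamilton theorem. In the quantity $\tau(\cdot)$, the entries of $\bu$ count as variables.

\begin{lemma}[Removing the constants]\label{lm:const}
For every nonzero $G\in K[\mathbf X]$ with $L(G)=S$, there is a nonzero $\widetilde G\in\Z[\bu,\mathbf X]$ that is divisible by $G$ in $K[\mathbf X]$ and satisfies $\tau(\widetilde G)=O(S+1)$.
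\end{lemma}
\begin{proof}
Each constant is an element of $A$ divided by an element of $\Z[\bu]$. Run the computation of $G$ with numerators in $A[\mathbf X]$ and denominators in $\Z[\bu]$, storing each numerator by its $d_0$ coordinates. Every step costs $O(1)$ operations in $\Z[\bu,\mathbf X]$. The last numerator is a nonzero scalar multiple of $G$. Let $\widetilde G$ be its norm.
\end{proof}

The conjugate values need not be rational. However, modulo any prime they all lie in an extension of bounded degree, and for small primes they fill most of that extension. Put $e=(d_0d)!$.

\begin{lemma}[Many zeros modulo small primes]\label{lm:modp}
Let $G$ be split, with $L(G)=S$ and $k\ge4$. There is a nonzero integer polynomial $H$ in $\nu=O(k)$ variables, with $\tau(H)=O(S+k)$, that vanishes on at least a fraction $1/(8e)$ of $\F_p^\nu$ for every prime $p$ with $Ck<p\le 2^{k/(4e)}$.
\end{lemma}
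\begin{proof}
Take $\widetilde G$ from Lemma~\ref{lm:const}. Let $\phi(z)$ be a monic polynomial of degree $e$, and let $W_1(z),\dots,W_k(z),B(z)$ be polynomials of degree less than $e$, all with indeterminate coefficients. Define
\[
H=\prod_{\phi(\theta)=0}\widetilde G\big(\bu,\bx,W_1(\theta),\dots,W_k(\theta),B(\theta)\big).
\]
This is the determinant of multiplication by $\widetilde G(\bu,\bx,\mathbf W(z),B(z))$ modulo $\phi(z)$. So $H$ is an integer polynomial in $\bu$, $\bx$ and the coefficients of $\phi,\mathbf W,B$. Since $e$ is fixed, $\tau(H)=O(S+k)$. When $\mathbf W$ and $B$ are constant in $z$, we have $H=\widetilde G^{\,e}$, so $H\ne0$.

Scale $\Phi$ to have coefficients in $A$. Let $\delta\in\Z[\bu,x]$ be the norm of the product of its leading coefficient and its discriminant with respect to $y$. Put $\Delta=\prod_i\delta(\bu,\bar x_i)$ and $A_0=\Z[\bu,\bar\bx,1/\Delta]$. Let $A_1\subset\C$ be generated over $A_0$ by $\alpha$ and all roots of the polynomials $\Phi(\bar x_i,\cdot)$. The leading coefficient and the discriminant of each $\Phi(\bar x_i,\cdot)$ are units in $A_0[\alpha]$. Hence $A_1$ is integral over $A_0$, and the difference of two distinct roots of $\Phi(\bar x_i,\cdot)$ is a unit in $A_1$.

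Now choose all variables of $H$ independently and uniformly in $\F_p$, and consider three events.

First, $\delta(\bu,x_i)\neq0$ for all $i$. If $C$ is large, then $\delta$ is nonzero modulo $p$, and the Schwartz--Zippel lemma gives this event probability at least $1-k\deg\delta/p\ge1/2$. Since $(\bu,\bar\bx)$ is algebraically independent, the chosen values then define a homomorphism $A_0\to\F_p$. By integrality it extends to a homomorphism $\psi:A_1\to\overline{\F}_p$ \citep[Chapter~VII, \S3]{Lang}. The image of $\alpha$ and of each root has degree at most $d_0d$ over $\F_p$, so $\psi(A_1)\subseteq\F_{p^e}$. Since $\psi$ does not annihilate units, the vectors $\psi(\by)$, $\by\in Y$, are distinct. Apply $\psi$ to the identity $\widetilde G(\bu,\bar\bx,\bw,\bw^T\by)=0$ in $A_1[\bw]$. At the chosen values of $\bu$ and $\bx$, we get
\begin{equation}\label{eq:hyper}
\widetilde G\big(\bu,\bx,\bw,\bw^T\psi(\by)\big)=0\qquad\text{for all }\bw\in\F_{p^e}^k,\ \by\in Y.
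\end{equation}

Second, $\phi$ is irreducible over $\F_p$. This event is independent of the first and has probability at least $1/(2e)$. Fix a root $\theta\in\F_{p^e}$ of $\phi$. Then $(\mathbf W(\theta),B(\theta))$ is uniform in $\F_{p^e}^{k+1}$.

Third, $B(\theta)=\mathbf W(\theta)^T\psi(\by)$ for some $\by\in Y$. Given the first two events, each of these equations holds with probability $p^{-e}$. They are pairwise independent, because the linear forms $b-\bw^T\psi(\by)$ are pairwise linearly independent. By Chebyshev's inequality, none of them holds with probability at most
\[
p^e/|Y|\le 2^{k/4-k/2}\le 1/2.
\]
When all three events occur, \eqref{eq:hyper} gives $H=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:split}]
For part i), put $N=\lfloor2^{k/(4e)}\rfloor$ and $\eta=1/(8e)$. Let $\ell=\lceil(2/\eta)\ln(4N)\rceil=O(k)$. Choose $\beta=O(S+k)$ so that
\[
\nu N2^{-\beta}\le\eta/2\qquad\text{and}\qquad \ell\,2^{\tau(H)-\beta}\le1/4.
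\]
Draw $\ell$ independent uniform points from $\{0,\dots,2^\beta-1\}^\nu$, and let $M_0$ be the product of the values of $H$ at these points. Since $\deg H\le2^{\tau(H)}$, the Schwartz--Zippel lemma shows that $M_0=0$ with probability at most $1/4$.

For a prime $p\le N$, each point is within total variation distance $\eta/2$ of uniform modulo $p$. By Lemma~\ref{lm:modp}, a prime in $(Ck,N]$ fails to divide $M_0$ with probability at most $(1-\eta/2)^\ell\le1/(4N)$. Some choice of points therefore gives a nonzero $M_0$ that is divisible by all these primes.

A $\beta$-bit integer costs $O(\beta)$ operations, so $\tau(M_0)=O(k^2(S+k))$. Multiply $M_0$ by $\lceil Ck\rceil!$, and then square the result $\lceil\log_2N\rceil$ times. These steps cost $O(k)$ operations. Every prime occurs in $N!$ with exponent less than $N$, so the result is a nonzero multiple of $N!$.

For part ii), $\widetilde G(\bu,\bx,\bw,\bw^T\by)=0$ is an identity of integer polynomials for each $\by\in Y$. Take a nonzero coefficient of $\widetilde G$ as a polynomial in $b$, and multiply it by all forms $\bw^T(\by-\by')$ with distinct $\by,\by'\in Y$. The product is nonzero and has degree $2^{O(S+k)}$. It is therefore nonzero at some integer point $(\bu,\bx,\bw)$ whose coordinates have $O(S+k)$ bits. At this point, $f(b)=\widetilde G(\bu,\bx,\bw,b)$ is nonzero and has the $|Y|$ distinct integer roots $\bw^T\by$. Moreover, $\tau(f)=O(k(S+k))$.
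\end{proof}

\section{The Newsvendor and Tail Probability Bounds with $n$ Moments}\label{sec:classical}
\subsection{Problem formulation and main results}
Let $\Omega$ be an interval, and let $q$ be a rational point in its interior. Given $(\bm,b)$, we want to decide whether $b$ is at most the optimal value of
\begin{equation}\label{eq:NV}\tag{\sf NV$_n$}
\sup_{F\in\mathcal F_n(\bm)}\Ex_F[(X-q)_+],
\end{equation}
or of
\begin{equation}\label{eq:TP}\tag{\sf TP$_n$}
\sup_{F\in\mathcal F_n(\bm)}\mathbb P_F(X\ge q).
\end{equation}
Call an instance \emph{regular} if it is rational, $\bm$ lies in the interior of the moment space, and $b$ differs from the optimal value. The interior condition is Slater's condition for these problems.

\begin{theorem}\label{thm:classical}
Suppose that an algorithm of cost $T(n)$ decides all regular instances of \eqref{eq:NV}. Then, for all large $n\equiv2\pmod4$,
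\begin{equation}\label{eq:main}
\tau^*(\lfloor2^{cn}\rfloor)\le Cn^2\big(T(n)+n^2\big).
\end{equation}
Consequently, $T$ is not polynomially bounded under (SS) or (Fac). Under (Tau), $T(n)\ge2^{cn}$ for all large $n\equiv2\pmod4$. The same statements hold for \eqref{eq:TP} with $n\equiv0\pmod4$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:classical}}
We certify each worst-case distribution by a dual polynomial that majorizes the objective and touches it on the support, as in the optimality condition of \citet{GHJW}. Both interpolation arguments are classical \citep{KS}.

We also use a criterion for regularity. If a distribution has more than $n/2$ atoms in the interior of $\Omega$, its moment vector lies in the interior of the moment space. Otherwise, a supporting hyperplane would give a nonzero polynomial of degree at most $n$ that is nonnegative on $\Omega$ and has mean zero. It would have a double zero at each of these atoms, which is impossible.

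\subsubsection{The worst-case distributions.}
\begin{lemma}[Newsvendor instances]\label{lm:news}
Let $n=4k-2$. Put $\pi_i=2^{-i-1}$ for $i<k$, and $\pi_k=2^{-k}$. Suppose that the numbers $a_i=w_i/\pi_i$ are positive and distinct, and that all points $q\pm a_i$ are interior to $\Omega$. Let $\bm$ be the moment vector of the distribution with mass $\pi_i$ at each of $q-a_i$ and $q+a_i$. Then $\bm$ is interior, and the optimal value of \eqref{eq:NV} is $\sum_iw_i$.
\end{lemma}
\begin{proof}
The masses sum to one, and there are $2k>n/2$ atoms. Let $\Lambda(s)$ be the polynomial of degree at most $2k-1$ that matches $\sqrt s$ and its derivative at $a_1^2,\dots,a_k^2$. The derivative of $\sqrt s$ of order $2k$ is negative. The remainder formula for Hermite interpolation therefore gives $\Lambda(s)\ge\sqrt s$ for $s>0$, and by continuity for $s=0$. Hence
\[
z(x)=\tfrac12\big[(x-q)+\Lambda\big((x-q)^2\big)\big]
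\]
has degree at most $n$, majorizes $(x-q)_+$ on $\R$, and equals it at all atoms. The given distribution is thus optimal, with value $\sum_i\pi_ia_i=\sum_iw_i$.
\end{proof}

\begin{lemma}[Tail probability instances]\label{lm:tail}
Let $n=2k$ with $k$ even. Take interior points $x_1<\dots<x_{k/2}<q<x_{k/2+1}<\dots<x_k$ of $\Omega$, and weights $w_i>0$ with $\sum_iw_i<1$. Let $\bm$ be the moment vector of the distribution with mass $w_i$ at $x_i$ and the remaining mass at $q$. Then $\bm$ is interior, and the optimal value of \eqref{eq:TP} is $1-\sum_{i\le k/2}w_i$.
\end{lemma}
\begin{proof}
There are $k+1>n/2$ atoms. Let $z$ be the polynomial of degree at most $2k$ that equals $\mathbf 1_{x\ge q}$ at all atoms and satisfies $z'(x_i)=0$ for all $i$. By Rolle's theorem, $z'$ has a further zero between any two consecutive atoms, except possibly between $x_{k/2}$ and $q$. This accounts for $2k-1$ zeros of the nonzero polynomial $z'$. So these zeros are simple, and there are no others.

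In particular, $z$ increases on $[x_{k/2},q]$. Its local minima and maxima alternate, so the local minima are exactly the points $x_i$. It follows that $z\ge\mathbf 1_{x\ge q}$ on $\R$, and the given distribution is optimal.
\end{proof}

\subsubsection{The conjugate values.}\label{sec:finish}
We add $1/2$ and $q$ to $\mathcal C$. In both lemmas, the moment vector is a polynomial function of the parameters that can be computed with $O(k^2)$ operations. Lemma~\ref{lm:boundary} thus gives a nonzero $G$ with $L(G)=O(T(n)+n^2)$.

For \eqref{eq:NV}, we have $G(\bw,\sum_iw_i)=0$ on an open set, and hence identically. Replacing $w_i$ by $-w_i$ does not change the moments, so $G$ is even in each $w_i$. Therefore
\[
G(\bw,\bw^T\by)=0\qquad\text{for all }\by\in\{-1,1\}^k,
\]
and $G$ is split for $\Phi=y^2-1$.

For \eqref{eq:TP}, we have $G(\bx,\bw,1-\sum_{i\le k/2}w_i)=0$ identically. Permuting the pairs $(x_i,w_i)$ does not change the moments. Hence $G(\bx,\bw,1-b)$ vanishes at $b=\bw^T\by$ for every $\by\in\{0,1\}^k$ with $k/2$ ones. There are $\binom{k}{k/2}\ge2^{k/2}$ such vectors, so this polynomial is split for $\Phi=y(y-1)$.

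In both cases, Theorem~\ref{thm:split}~i) gives \eqref{eq:main}. If $T$ were polynomially bounded, then \eqref{eq:main} and the monotonicity of $\tau^*$ would contradict (SS). By Proposition~\ref{prop:fac}, they would also contradict (Fac). Under (Tau), Theorem~\ref{thm:split}~ii) gives $2^{k/2}\le(Cn(T(n)+n^2))^\kappa$, which is the exponential bound.\hfill$\square$

\section{The Classification of Generalized Moment Problems}\label{sec:class}
\subsection{Problem formulation and main results}
Let $\Omega=[0,1]$, and fix bounded Borel functions $g_1,\dots,g_J$ on $\Omega$. The input consists of $n$ power moments and $J$ thresholds, all real. The question is:
\begin{equation}\label{eq:GMP}\tag{\sf GMP$_n$}
\text{is there }F\in\mathcal F_n(\bm)\text{ with }\Ex_F[g_j(X)]\ge b_j\text{ for }j=1,\dots,J\,?
\end{equation}
The case $J=1$ is the decision version of maximizing $\Ex[g_1(X)]$. Further functions represent generalized moment constraints. Call a function \emph{essentially rational} if it agrees with one real rational function outside a finite set.

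\begin{theorem}\label{thm:class}
\leavevmode
\begin{enumerate}
\item[i)] If every $g_j$ is essentially rational, then \eqref{eq:GMP} can be decided at cost $n^{O(1)}$.
\item[ii)] Otherwise, every algorithm that decides \eqref{eq:GMP} on all real inputs satisfies \eqref{eq:main} for all large $n$.
\end{enumerate}
Consequently, under (SS) or (Fac), \eqref{eq:GMP} can be decided at polynomial cost if and only if every $g_j$ is essentially rational.
\end{theorem}

Part ii) covers all three types of moment in \citet{GHJW}, when they are added to $n$ power moments on $[0,1]$. These are $x^t$ for nonintegral $t>1$, the partial moment $(x-q)_+$ with $0<q<1$, and $e^{tx}$ with $t>0$. For functions that are not semialgebraic, such as the last one, the proof shows that no algorithm exists in this model at all.

\subsection{Proof of Theorem~\ref{thm:class}}
Part i) reduces to quantifier elimination in a fixed number of variables, and is proved in the appendix. For part ii), suppose that $g=g_1$ is not essentially rational. Fix $b_2,\dots,b_J$ below the infima of the corresponding functions, which makes those constraints vacuous. After shifting $b=b_1$, we may assume that $g(0)=0$. These changes require finitely many new machine constants.

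\subsubsection{The worst-case distributions.}
\begin{lemma}[Instances with a unique distribution]\label{lm:flat}
Let $n\ge2k+1$. Take distinct $x_1,\dots,x_k\in(0,1)$ and weights $w_i>0$ with $\sum_iw_i<1$. If $m_j=\sum_iw_ix_i^j$ for $j=1,\dots,n$, then the answer to \eqref{eq:GMP} is yes exactly when $b\le\sum_iw_ig(x_i)$.
\end{lemma}
\begin{proof}
The distribution with mass $w_i$ at $x_i$ and the remaining mass at $0$ is feasible. The nonnegative polynomial $x\prod_i(x-x_i)^2$ has mean zero under every feasible distribution. So all of them are supported on $\{0,x_1,\dots,x_k\}$, and the masses are determined by a Vandermonde system.
\end{proof}

\subsubsection{The conjugate values.}
\begin{lemma}[A split polynomial for every other objective]\label{lm:conj}
Suppose that an algorithm of cost $T(n)$ decides \eqref{eq:GMP}. There is a polynomial $\Phi$, depending only on $g$, with the following property. For every even $k\ge2$ with $2k+1\le n$, there is a split polynomial $G$ with $L(G)=O(T(n)+kn)$.
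\end{lemma}
\begin{proof}
For $x\in[0,1]$ and $n\ge2$, the input $(x,x^2,\dots,x^n,b)$ is accepted exactly when $b\le g(x)$. The set accepted by a finite tree is semialgebraic, so $g$ is semialgebraic. Thus $[0,1]$, with finitely many points removed, is a finite union of open intervals on each of which $g$ is continuous and satisfies an irreducible real polynomial equation \citep[Chapter~5]{BPR}. We distinguish two cases.

\emph{Case 1. On some interval $I$, the equation $\Phi(x,g(x))=0$ has degree at least two in its second variable.} Since $\Phi$ is irreducible, its discriminant in $y$ is nonzero. Apply Lemma~\ref{lm:boundary} to the instances of Lemma~\ref{lm:flat} with all $x_i\in I$. We obtain a nonzero $G$ of the stated complexity such that
\begin{equation}\label{eq:curve}
G(\bx,\bw,\bw^T\by)=0
\end{equation}
whenever $(\bx,\bw)$ lies in some open box and $y_i=g(x_i)$ for all $i$.

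A real polynomial in $(x,y)$ that vanishes on an arc of the irreducible curve $\Phi=0$ is divisible by $\Phi$. The same holds for a complex polynomial that vanishes on a real arc, by taking the real and imaginary parts of its coefficients. Apply this to the pairs $(x_1,y_1),\dots,(x_k,y_k)$ in turn, holding the other variables fixed. It follows that \eqref{eq:curve} holds for all complex $x_i,y_i$ with $\Phi(x_i,y_i)=0$. It then also holds for all $\bw\in\C^k$, being polynomial in $\bw$.

Choose real $\bar x_1,\dots,\bar x_k$ that are algebraically independent over $K$. Each $\Phi(\bar x_i,\cdot)$ has at least two distinct roots, so $G$ is split with $|Y|\ge2^k$.

\emph{Case 2. On every interval, $g$ is a rational function.} Since $g$ is not essentially rational, it equals two different rational functions $\rho_0=P_0/Q_0$ and $\rho_1=P_1/Q_1$ on two of the intervals. Put $\Phi=(Q_0y-P_0)(Q_1y-P_1)$. Apply Lemma~\ref{lm:boundary} to the instances with $x_1,\dots,x_{k/2}$ in the first interval and the remaining points in the second. We obtain a nonzero $G$ with
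\[
G\Big(\bx,\bw,\sum_{i\le k/2}w_i\rho_0(x_i)+\sum_{i>k/2}w_i\rho_1(x_i)\Big)=0
\]
on an open set, and hence as an identity of rational functions.

The moments, and therefore $G$, are invariant under permutations of the pairs $(x_i,w_i)$. So the identity holds for every choice of the $k/2$ indices that use $\rho_0$. At algebraically independent $\bar x_i$, we have $\rho_0(\bar x_i)\neq\rho_1(\bar x_i)$. Thus these choices give $\binom k{k/2}\ge2^{k/2}$ distinct vectors $\by$, and $G$ is split.
\end{proof}

To finish the proof of part ii), take the largest even $k$ with $2k+1\le n$, and apply Theorem~\ref{thm:split}~i).\hfill$\square$

\section{Conic Programs and Semi-analytical Solutions}\label{sec:conic}
\subsection{Second-order cone and semidefinite feasibility}
The proof for the newsvendor problem shows that the obstruction is a sum of square roots. It is therefore already present in the system
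\begin{equation}\label{eq:SOC}\tag{\sf SOC$_k$}
z_i^2\le a_i\quad(i=1,\dots,k),\qquad z_1+\dots+z_k\ge b,
\end{equation}
with input $(\mathbf a,b)$ and unknowns $\mathbf z$. This is a second-order cone system. It is also a linear matrix inequality with $k$ blocks of order two and one scalar block.

\begin{theorem}\label{thm:conic}
Suppose that an algorithm of cost $T(k)$ decides the feasibility of \eqref{eq:SOC} for all rational inputs with $\mathbf a>0$ and $b\ne\sum_i\sqrt{a_i}$. Then, for all large $k$,
\[
\tau^*(\lfloor2^{ck}\rfloor)\le Ck^2\big(T(k)+k\big),
\]
and under (Tau), $T(k)\ge2^{ck}$. Hence any one of (SS), (Fac) and (Tau) implies the following.
\begin{enumerate}
\item[i)] Second-order cone feasibility and semidefinite feasibility have no strongly polynomial algorithm, and no polynomial-time algorithm in the Blum--Shub--Smale model.
\item[ii)] $\mathrm P_\R\neq\mathrm{NP}_\R\cap\mathrm{coNP}_\R$, and in particular $\mathrm P_\R\neq\mathrm{NP}_\R$.
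\end{enumerate}
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lm:boundary} on the positive orthant, with $\iota(\bw)=(w_1^2,\dots,w_k^2)$ and $v(\bw)=\sum_iw_i$. The resulting $G$ has $L(G)\le4T(k)+k$, is even in each $w_i$, and vanishes identically at $b=\sum_iw_i$. So it is split for $\Phi=y^2-1$, with $Y=\{-1,1\}^k$. Theorem~\ref{thm:split} gives both bounds, and statement i) follows.

For statement ii), feasibility of \eqref{eq:SOC} is certified by a solution. Infeasibility is certified by a negative $a_i$, or by a vector $\mathbf z\ge0$ with $z_i^2=a_i$ for all $i$ and $\sum_iz_i<b$.
\end{proof}

The feasible instances in Theorem~\ref{thm:conic} are strictly feasible, and the infeasible ones remain infeasible under small perturbations. The lower bound therefore does not rely on a failure of strong duality.

\subsection{Algorithms that extract a few roots}
The semi-analytical solutions of \citet{GHJW} depend on one root of a scalar equation. To model algebraic solutions of this type, we allow \emph{root calls}. A root call of degree $D$ returns the $j$th smallest real root of a nonzero polynomial of degree at most $D$ whose coefficients have already been computed.

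\begin{corollary}\label{cor:roots}
Suppose that an algorithm may also make at most $r$ root calls of degree $D\ge2$. Then the lower bounds in Theorems~\ref{thm:classical}, \ref{thm:class} and \ref{thm:conic} hold with $T$ replaced by $T\cdot D^{O(r)}$. In particular, the superpolynomial bounds persist when $r$ is constant and $D$ is polynomial in the input dimension. Under (Tau), an algorithm of polynomial cost for \eqref{eq:NV} needs $r\log D=\Omega(n)$ for $n\equiv2\pmod 4$.
\end{corollary}
\begin{proof}
Run the algorithm until its $r$th root call, if there is one, and keep that root $\theta$ symbolic. Represent every later number as a quotient of two polynomials in $\theta$, reduced modulo the defining polynomial of $\theta$. An arithmetic step then costs $D^{O(1)}$ operations. The sign of a polynomial of degree less than $D$ at a specified real root can also be found with $D^{O(1)}$ operations and comparisons, using Thom encodings \citep[Section~10.4]{BPR}. This removes one root call at the cost of a factor $D^{O(1)}$. Repeat $r$ times.
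\end{proof}

Some restriction on root calls is necessary, since $k$ square roots decide \eqref{eq:SOC}.

\section{Conclusion}
Under the Shub--Smale hypothesis or the hardness of factoring, a fixed bounded objective on $[0,1]$ admits an exact algorithm of polynomial arithmetic cost in the number of moments precisely when it is essentially rational. One kink, one jump or one fractional power is enough to create exponentially many conjugates of the optimal value. Under the same assumptions, this mechanism rules out strongly polynomial algorithms for second-order cone and semidefinite feasibility. It says nothing against such an algorithm for linear programming, whose boundaries are defined by determinants.

Three questions remain open. The first is whether some moment problem stays hard when root calls of polynomial degree are unlimited. The second concerns a fixed number of moments with an exponent $t$ written in binary, as in the $1$st and $t$-th moment problem of \citet{GHJW}. A related question for polynomials with four terms is studied by \citet{BHPR}. The third is the Turing complexity of exact moment bounds, on which our results have no bearing.

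\appendix
\section{Proofs for Section~\ref{sec:framework}}
\subsection{Proof of Proposition~\ref{prop:fac}}
Suppose that (SS) fails. Then there is a constant $a$ such that, for each large $j$, some nonzero multiple $M$ of $(2^j)!$ has $S:=\tau(M)\le j^a$. Since $|M|\le2^{2^S}$, the integer $M$ has at most $2^S$ prime divisors.

Let $\Pi(\ell)$ be the number of primes not exceeding $2^\ell$, and let $\gamma(\ell)$ be the fraction of them that divide $M$. Then $\gamma(j)=1$, and $\gamma(\ell)\le2^S/\Pi(\ell)$ tends to zero. Take the first $\ell>j$ with $\gamma(\ell)\le1/2$. By the prime number theorem,
\[
\gamma(\ell)\ge\gamma(\ell-1)\frac{\Pi(\ell-1)}{\Pi(\ell)}\ge\frac14-o(1)\qquad(j\to\infty).
\]
For independent uniform primes $p,p'\le2^\ell$, exactly one of them divides $M$ with probability
\[
2\gamma(\ell)\big(1-\gamma(\ell)\big)\ge 3/8-o(1).
\]
In that event, $\gcd(M\bmod pp',\,pp')$ is a prime factor of $pp'$. Running the straight-line program for $M$ modulo $pp'$ and computing the gcd takes a Boolean circuit of size polynomial in $S$ and $\ell$. This size is polynomial in $\ell$, because $S\le j^a\le\ell^a$. So circuits of polynomial size succeed with probability greater than $1/3$ for infinitely many $\ell$, and (Fac) fails.\hfill$\square$

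\section{Proofs for Section~\ref{sec:class}}
\subsection{Proof of Theorem~\ref{thm:class}~i)}
There are a finite set $E\subset[0,1]$ and polynomials $P_1,\dots,P_J,Q$ with $g_j=P_j/Q$ outside $E$. Since the $g_j$ are bounded, we can take $Q>0$ on $[0,1]$. The coefficients of these polynomials, the points of $E$ and the values of the $g_j$ on $E$ are machine constants.

Every distribution on $[0,1]$ can be written as
\[
F=\sum_{t\in E}\theta_t\delta_t+Q\cdot\mu,
\]
where $\theta_t\ge0$, $\delta_t$ is the unit mass at $t$, and $\mu$ is a finite nonnegative measure on $[0,1]\setminus E$. Let $N$ be the smallest even integer that is at least $n+\deg Q$ and at least every $\deg P_j$. Let $\by=(y_0,\dots,y_N)$ be the moments of $\mu$.

Each $\Ex_F[g_j(X)]$ is linear in $(\boldsymbol\theta,\by)$. With $m_0=1$ and $Q=\sum_lQ_lx^l$, the moment constraints are
\[
\sum_{t\in E}\theta_tt^i+\sum_lQ_ly_{i+l}=m_i,\qquad i=0,\dots,n.
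\]
These equations can be solved successively for $y_{\deg Q},\dots,y_{n+\deg Q}$. Only $|E|+N-n=O(1)$ free variables remain.

It remains to express that $\by$ is the moment vector of a measure that avoids $E$. Put $\mathbf v(t)=(1,t,\dots,t^N)$, and let $\mathcal M$ be the cone of moment vectors of all finite nonnegative measures on $[0,1]$. By \citet[Chapter~IV]{KS}, $\by\in\mathcal M$ exactly when both matrices
\[
(y_{i+j})_{0\le i,j\le N/2}\qquad\text{and}\qquad(y_{i+j+1}-y_{i+j+2})_{0\le i,j<N/2}
\]
are positive semidefinite. Moreover, $\by$ is interior to $\mathcal M$ exactly when both are positive definite.

The convex cone generated by $\{\mathbf v(t):t\in[0,1]\setminus E\}$ has closure $\mathcal M$, so it contains the interior of $\mathcal M$. A boundary point of $\mathcal M$ has a unique representing measure, because a supporting hyperplane confines the support to at most $N$ points. This measure has an atom at $t$ exactly when $\by-\varepsilon\mathbf v(t)\in\mathcal M$ for some $\varepsilon>0$. Thus $\by$ is admissible if and only if
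\[
\by\in\operatorname{int}\mathcal M,\qquad\text{or}\qquad
\by\in\mathcal M\ \text{ and }\ \by-\varepsilon\mathbf v(t)\notin\mathcal M\ \text{ for all }\varepsilon>0,\ t\in E.
\]

Definiteness and semidefiniteness of a symmetric matrix are determined by the signs of the coefficients of its characteristic polynomial. Here these coefficients are polynomials of degree $O(n)$ in $O(1)$ variables, and they can be computed from the input with $n^{O(1)}$ operations. So \eqref{eq:GMP} is equivalent to a first-order sentence over $\R$ with $O(1)$ variables and $O(n)$ polynomials of degree $O(n)$. By \citet[Theorem~1.1]{Renegar}, a sentence with a fixed number of variables can be decided with a number of arithmetic operations and comparisons that is polynomial in the number and the degrees of its polynomials.\hfill$\square$

\end{document}
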